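# Jamming Is Undecidable for Three-Variable Piecewise Linear Convex Problems over $\mathbb Q(\sqrt2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatelon, Hearn and Lowe gave a three-variable problem, with a linear objective and one piecewise linear constraint, on which their feasible direction algorithm converges to a nonoptimal point. We prove that for problems of this form no algorithm can decide, given the problem and the starting point, whether such jamming occurs. The same holds for steepest descent with exact line search on convex piecewise linear functions of three variables. In both results the data lie in $\mathbb Q(\sqrt2)$ and arithmetic is exact.

Three is the least possible dimension. In the plane the first method never jams on polyhedral problems with a linear objective, and jamming of the second is decidable. The proofs store the counters of a machine in a periodic continued fraction and use Pell's equation to enlarge the available memory.

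## 1. Introduction

We study two classical descent methods, applied to the problems

$$(P)\quad \min\{(c,x)\ ;\ h_i(x)\le 0,\ i=1,\dots,m\},\qquad\qquad (U)\quad \min_{x\in\mathbb R^n} f(x).$$

Here $f$ and each $h_i$ is a maximum of finitely many affine functions, and the optimal value is finite. A run of a method *jams* if it is infinite and converges to a nonoptimal point.

Jamming has shaped the design of descent methods since Zoutendijk [19]. Examples appear in Wolfe [17, 18], Dem'yanov and Malozemov [7], Hiriart-Urruty and Lemaréchal [10], and Asl and Overton [3]. Methods that accumulate subgradients, such as Mifflin's [13], avoid it. Chatelon, Hearn and Lowe [4] analyze a feasible direction algorithm under the assumption that the constraints are continuously differentiable, and show by an example in $\mathbb R^3$ that the assumption cannot be dropped. Their example is verified by finding a pattern that repeats on ever smaller scales.

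One would like an exact criterion for jamming. We show that no decidable criterion exists, even for problems with the form and dimension of that example (Theorem 4.3). We prove the same for steepest descent (Theorem 5.2), and show that both results fail in the plane (Theorem 2.2). An instance consists of a problem and a starting point, with data in $K=\mathbb Q(\sqrt2)$. We do not settle the case of rational data.

Predicting the path of an optimization method is known to be PSPACE-hard for certain simplex rules [1, 8] and for online gradient descent [5]. In those results the dimension grows with the input. Undecidability is known for general piecewise affine maps of the plane [11] and for piecewise constant vector fields in $\mathbb R^3$ [2].

Those simulations need a two-dimensional state, which we do not have. Near the limit of a run the problem is homogeneous, and the iterates lie on finitely many planar sectors. Up to scale, a run in $\mathbb R^3$ is therefore an orbit of a *one-dimensional* piecewise fractional linear map.

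For one-dimensional maps, Koiran, Cosnard and Garzon [11] posed the reachability question in the affine case; see also [9]. Kurganskyy, Potapov and Sancho-Caparrini [12] related that question to billiard-like systems, and obtained universality by allowing powers and roots. Quartz, Shevchenko, De Sterck and Liu [15] recently proved undecidability of reachability on the rational projective line when the map applied at each step may be chosen freely. We need a deterministic system whose maps are selected by interval tests, and we construct one in Section 3. Our use of Pell's equation is borrowed from work on Hilbert's tenth problem [6].

We write $(x,y)$ for the inner product, $\mathrm{Conv}(S)$ for the convex hull of $S$, and $\mathrm{Nr}(S)$ for the point of least Euclidean norm in $S$. A *Möbius map* is an invertible fractional linear map of the real projective line. The only outside results used are Tarski's decision procedure [16] and the undecidability of halting for two-counter machines started with empty counters [14].

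## 2. The Algorithms and the Planar Case

For a linear objective, the tolerances $\varepsilon$ and $\eta$ of [4] have no effect. The algorithm then depends only on the constraint tolerance $\mu\ge0$.

**Algorithm FD** (feasible directions for (P), from a feasible $x_0$).

*Step 1.* Let $d_k=-\mathrm{Nr}\big(\mathrm{Conv}(\{c\}\cup\bigcup\{\partial h_i(x_k)\ ;\ h_i(x_k)\ge-\mu\})\big)$. Stop if $d_k=0$.

*Step 2.* Let $x_{k+1}=x_k+td_k$, with $t$ as large as feasibility allows.

**Algorithm SD** (steepest descent for (U)).

*Step 1.* Let $d_k=-\mathrm{Nr}(\partial f(x_k))$. Stop if $d_k=0$.

*Step 2.* Let $x_{k+1}=x_k+td_k$, where $t$ is the smallest minimizer of $f(x_k+td_k)$.

**Lemma 2.1** Every infinite run of either algorithm converges.

*Proof:* There are finitely many directions and finitely many affine pieces, and the objective strictly decreases throughout each step. Its rate of decrease per unit length is therefore bounded away from zero. Since the objective is bounded below, the path has finite length. ∎

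**Theorem 2.2** Let $n=2$.

a) Algorithm FD never jams on (P).

b) For real algebraic data and starting point, it is decidable whether Algorithm SD jams on (U).

*Proof:* a) Let an infinite run converge to $x_*$. Each $x_k$ with $k\ge1$ lies on the boundary of the feasible polygon, and $d_k$ points into its interior. Thus consecutive iterates never share an edge. It follows that $x_*$ is a vertex and that late iterates alternate between its two edges. Since $(c,x_k)>(c,x_*)$, the objective increases along both edges, so $x_*$ is optimal.

b) A *certificate* for indices $i<j$ consists of a point $x_*$, an open disc $V$ centered at $x_*$, and $\lambda\in(0,1)$ such that:

- every piece of $f$ that is active somewhere in $V$ is active at $x_*$;
- $x_i,\dots,x_j\in V$ and $x_j-x_*=\lambda(x_i-x_*)$.

The contraction with center $x_*$ and ratio $\lambda$ then preserves $\partial f$ on $V$. Whether $y$ is the successor of $x$ depends only on $\partial f(x)$, $\partial f(y)$ and the direction of $y-x$. So the contraction carries steps to steps, and the run is infinite with limit $x_*$.

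Conversely, let an infinite run have limit $x_*$, and take $V$ small. Late iterates are points of nondifferentiability in $V\setminus\{x_*\}$. These lie on finitely many rays from $x_*$, so a certificate exists.

Now execute the algorithm, and after each step use [16] to test for a certificate. Either the run stops or a certificate is found. In the latter case test whether $0\in\partial f(x_*)$. ∎

We next build the one-dimensional system that will defeat every such test in three variables.

## 3. A Counter Machine on the Line

Let $J_-=[-\tfrac15,-\tfrac1{11}]$ and $J_+=[\tfrac17,1]$. An *interval automaton* has finitely many states, including an initial state $q_0$ and a halting state $H$, and an initial value $s_0\in K\cap[-1,1]$.

Each state $q\ne H$ has two *branches* $(q,\pm)$. A branch specifies a state $q'\ne q$ and a Möbius map $T$ over $K$ with $T(J_\pm)\subset[-1,1]$. When $s\in J_\pm$, the automaton moves from $(q,s)$ to $(q',T(s))$. We require that, starting from $(q_0,s_0)$, the value lies in $J_-\cup J_+$ as long as the state is not $H$.

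For positive integers $a,b$ define

$$\xi(a,b)=\frac{E+\sqrt{E^2+E}}{b},\qquad E=ab .$$

Let $\omega=3+2\sqrt2$. Write $\omega^N=P_N+Q_N\sqrt2$ with $P_N,Q_N$ integers, and put $E_N=(P_N-1)/2$ for $N\ge1$.

**Lemma 3.1**

a) $\xi(a,b)=2a+1/\xi(b,a)$, and $0<1/\xi(b,a)<1/2$.

b) $E_N$ is a positive integer. If $ab=E_N$, then $\xi(a,b)=(\omega^N-1)/(2b)$.

c) Every positive integer divides some $E_N$.

*Proof:* a) Put $R=\sqrt{E^2+E}$. Since $(R+E)(R-E)=E$, we have $1/\xi(b,a)=(R-E)/b$, and the identity follows. Also $\xi(b,a)>2b\ge2$.

b) The relation $P_N^2-2Q_N^2=1$ shows that $P_N$ is odd and that $E_N^2+E_N=Q_N^2/2$. Hence $E_N+\sqrt{E_N^2+E_N}=(\omega^N-1)/2$.

c) For any $M\ge1$, $\omega$ is a unit of the finite ring $\mathbb Z[\sqrt2]/(2M)$. Some positive power of it equals $1$ there, and then $2M$ divides $P_N-1$. ∎

Thus $\xi(a,b)$ is the periodic continued fraction $[2a;2b,2a,2b,\dots]$. It contains infinitely many copies of $a$ and $b$, so reading one copy destroys no information. A single multiplication updates all the copies.

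**Example 3.1** We have $E_4=288$ and $\xi(288,1)=288+204\sqrt2=[576;2,576,2,\dots]$. Division by $12=2^2\cdot3$ gives $\xi(24,12)=24+17\sqrt2=[48;24,48,24,\dots]$. This number will represent the counter values $2$ and $1$.

**Theorem 3.2** From a two-counter machine $\mathcal M$ one can compute an interval automaton that halts if and only if $\mathcal M$ halts from empty counters.

*Proof:* We describe the automaton in the coordinate $r\in[0,\infty]$, where $s=(r-3)/(r+3)$. The intervals $J_-$ and $J_+$ become $[2,\tfrac52]$ and $[4,\infty]$.

A *scan* repeats $r\leftarrow r-2$ while $r\ge4$, and then sets $r\leftarrow1/(r-2)$. By Lemma 3.1a), a scan takes $\xi(a,b)$ to $\xi(b,a)$ using $a-1$ subtractions, and every value encountered lies in one of the two intervals. Two scans therefore restore $\xi(a,b)$, while the finite control learns $a$ and $b$ modulo $6$.

We maintain $r=\xi(a,b)$, where $ab=E_N$ for some $N$ and $b=2^i3^j$ encodes the counters $i,j$. Initially $N=a=b=1$ and $r=1+\sqrt2$. Before each action below the automaton makes two scans. Let $\ell\in\{2,3\}$ be the prime of the counter addressed by the current instruction.

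- *Test and decrement.* If $\ell\mid b$, set $r\leftarrow\ell r$, which replaces $(a,b)$ by $(\ell a,b/\ell)$. Otherwise leave $r$ unchanged and follow the zero alternative.
- *Increment.* If $\ell\mid a$, set $r\leftarrow r/\ell$. Otherwise begin a restart.
- *Restart.* Decrement the counters until $b=1$. Then set $r\leftarrow\omega r+(\omega-1)/2$ and return to the first instruction of $\mathcal M$. By Lemma 3.1b), this replaces $\xi(E_N,1)$ by $\xi(E_{N+1},1)$.
- *Halt.* Enter $H$.

Every map used sends the interval of its branch into $[0,\infty]$. Every move changes the state, since it changes either the phase or a residue modulo $6$.

For each $N$ the automaton follows the computation of $\mathcal M$ until it halts or restarts. So it halts only if $\mathcal M$ does. Conversely, suppose $\mathcal M$ halts, with counters never exceeding $L$. Then every attempt is finite. By Lemma 3.1c), some $E_N$ is divisible by $6^L$, and the attempt with this $N$ cannot restart. The automaton therefore halts during that attempt or an earlier one. ∎

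In the next two sections we realize any interval automaton by a descent method.

## 4. Feasible Directions in Three Variables

Write $x=(y,z)\in\mathbb R^2\times\mathbb R$. A *piece* is a pair $(g_i,\sigma_i)$ with $g_i\in K^2$, $\sigma_i\in K$ and $0<\sigma_i<\|g_i\|^2$. Put $\lambda_i=\sigma_i/(\|g_i\|^2-\sigma_i)$. Finitely many pieces define the problem

$$\min z\quad\text{subject to}\quad h_1\equiv\max_i\lambda_i\big((g_i,y)-z\big)\le0,\quad z\ge-1,\quad -12\le y_1,y_2\le12. \tag{4.1}$$

The five bounds are separate linear constraints. We fix $0\le\mu<1$ and ignore the bounds for now. We check at the end that none is $\mu$-binding before the last iterate.

For $y_1>0$ call $u=y_2/y_1$ the *slope* of $y$. All our $g_i$ will have positive first coordinate and slope $p_i\in(-\frac12,\frac12)$. Let $\mathrm{Cell}(i)$ be the open interval of slopes $u\in(-1,1)$ at which $(g_i,y)>(g_j,y)$ for all $j\ne i$. A *point of slope* $u\in\mathrm{Cell}(i)$ is a point $(y,(g_i,y))$ where $y$ has slope $u$. At such a point $h_1=0$ and $z>0$.

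Suppose that $0<(g_i,g_j)<\sigma_i$. Let $v_{ij}$ be the slope of the line $(g_i-g_j)^\perp$, which is finite in all our uses. Define a Möbius map $u'=R_{ij}(u)$ by

$$\frac{u'-v_{ij}}{u'-p_i}=-\kappa\,\frac{u-v_{ij}}{u-p_i},\qquad \kappa=\frac{\|g_i\|^2-\sigma_i}{\sigma_i-(g_i,g_j)} . \tag{4.2}$$

Its fixed points are $p_i$ and $v_{ij}$. If $0<(g_i,g_j)<\|g_i\|^2$, any positive $\kappa\in K$ can be obtained by choosing $\sigma_i$.

The step $i\to j$ is *admissible* on an interval $I\subset\mathrm{Cell}(i)$ if $R_{ij}(I)\subset\mathrm{Cell}(j)$, and both intervals lie strictly on the same side of $p_i$.

**Lemma 4.1** At a point of slope $u\in\mathrm{Cell}(i)$, Algorithm FD moves in the direction $-(g_i,\sigma_i)$. If $i\to j$ is admissible on an interval containing $u$, the next iterate is a point of slope $R_{ij}(u)$.

*Proof:* The set in Step 1 is the segment joining $(0,0,1)$ and $\lambda_i(g_i,-1)$. It contains a positive multiple of the vector $(g_i,\sigma_i)$. This vector has inner product $\sigma_i$ with both endpoints, so that multiple is the point of least norm.

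The ray crosses the plane $z=(g_j,y)$ at

$$y'=y-tg_i,\qquad t=\frac{(g_i-g_j,\,y)}{\sigma_i-(g_i,g_j)}>0,$$

and is infeasible afterwards. The linear map $y\mapsto y'$ fixes $(g_i-g_j)^\perp$ pointwise and multiplies $g_i$ by $-\kappa$. It therefore induces (4.2) on slopes.

Since $y_1'(u'-p_i)=y_1(u-p_i)$, admissibility gives $y_1'>0$. As $u'\in\mathrm{Cell}(j)$, the crossing point is feasible, and it is the next iterate. ∎

If all the $g_i$ are distinct unit vectors, then $p_i\in\mathrm{Cell}(i)$ and $v_{ij}$ is the slope of the bisector of $g_i$ and $g_j$. We use two consequences of (4.2).

**(F1)** If $u$ lies between $p_i$ and $v_{ij}$, and $u'$ lies beyond $v_{ij}$, then some $\kappa>0$ gives $R_{ij}(u)=u'$.

**(F2)** As $\kappa\to0$, the image of a compact interval between $p_i$ and $v_{ij}$ shrinks to $v_{ij}$ from beyond. The preimage of a compact interval beyond $v_{ij}$ shrinks to $p_i$ from the side of $v_{ij}$.

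Further maps are obtained by bending a piece slightly.

**Lemma 4.2** Let $g$ be the vector of a piece, a rational unit vector of slope $p$. Let $I,I'$ be disjoint compact intervals in its cell, strictly on one side of $p$, with $I'$ farther from $p$. Let $S$ be a Möbius map over $K$ with $S(p)=p$ and $S(I)=I'$.

For all small rational $\delta>0$, the piece can be replaced by pieces with vectors $g^0,\dots,g^r$, where $r\in\{1,2\}$, so that:

a) each $g^k\to g$ as $\delta\to0$, and either $g^0$ or $g^r$, as we prefer, equals $g$;

b) the steps $0\to\dots\to r$ are successively admissible on a fixed neighborhood of $I$, and their composite $S^\delta$ tends to $S$.

The parameter $\sigma$ of the last piece remains free.

*Proof:* Let $n$ be the unit vector orthogonal to $g$ that points to the side of $I$. Use the projective coordinate $w=(g,y)/(n,y)$. In this coordinate $p=\infty$, $S$ is affine, and $I'$ lies below $I$. We factor $S$ into maps $R_k(w)=c_k-\kappa_k(w-c_k)$ with $\kappa_k>0$.

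If $S$ is decreasing, take $r=1$ and $R_1=S$. Its fixed point $c_1$ lies between $I'$ and $I$.

If $S$ is increasing, take $r=2$ and rationals with $\max I'<c_2<c_1<\min I$. Put

$$\kappa_2=\frac{c_2-S(c_1)}{c_1-c_2}>0,\qquad \kappa_1=\frac{S'}{\kappa_2}.$$

Then $S=R_2R_1$. The interval $R_1(I)$ lies below $c_1$. It lies above $c_2$ because its image under $R_2$ lies below $c_2$.

Define the new vectors by $g^{k-1}-g^k=\delta(g-c_kn)$, together with $g^0=g$ or $g^r=g$. Then

$$(g^{k-1}-g^k,\,y)=\delta\,(n,y)(w-c_k),\qquad (g^{k-1}-g^k,\,g^{k-1})=\delta+O(\delta^2)>0 .$$

By the first relation, the new cells are separated at the points $w=c_k$. By the second, we may give the step $k-1\to k$ the multiplier $\kappa_k$. Its map fixes $w=c_k$ and the slope of $g^{k-1}$, so it tends to $R_k$. All the required inclusions are strict in the limit, which proves b). ∎

**Theorem 4.3** From a two-counter machine $\mathcal M$ one can compute a problem (4.1) and a feasible starting point, with data in $K$, such that the following holds for every $\mu\in[0,1)$.

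a) If $\mathcal M$ halts, Algorithm FD stops at an optimal point, of value $-1$.

b) If $\mathcal M$ does not halt, the iterates converge to the origin, of value $0$.

*Proof:* Take the automaton of Theorem 3.2. We first construct a limiting configuration of unit vectors, then bend it, and finally remove the resulting errors exactly.

*The vectors.* Give each state $q$ a rational unit vector $g_q$, and give each branch a rational unit vector $g_A$. Choose them distinct, with polar angles in $(-0.01,0.01)$. Arrange that the vectors $g_A$ of $(q,-)$ and $(q,+)$ are the immediate neighbors of $g_q$, with smaller and larger slope respectively.

Give each branch two more rational unit vectors. The vector $g_C$ has angle of absolute value in $(0.1,0.2)$, and lies on the same side of $g_A$ as $g_q$. The vector $g_B$ is the reflection of $g_C$ in the line through $g_A$. Thus

$$v_{CB}=p_A. \tag{4.3}$$

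Rational points are dense on the circle, so all the vectors can be taken distinct. Their pairwise inner products exceed $0.9$.

Choose a small rational $\gamma>0$ so that $\chi_q(s)=p_q+\gamma s$ maps $[-1,1]$ into $\mathrm{Cell}(q)$ for every state $q$. A configuration $(q,s)$ will be represented by the points of slope $\chi_q(s)$.

Consider a branch from $q$ to $q'$, with interval $J$ and map $T$. Its route will be $q\to A\to C\to B\to q'$, and it must carry $\chi_q(s)$ to $\zeta(s)$, where $\zeta=\chi_{q'}T$.

*The two ends.* Take $\sigma_q<1$ rational and close to $1$, and put $\alpha=R_{qA}\chi_q$. By (F2), for both branches of $q$ the step $q\to A$ is admissible on $\chi_q(J)$, and $\alpha(J)$ lies on the side of $p_A$ that faces $p_q$.

The point $s^*=\alpha^{-1}(p_A)$ varies injectively with $\sigma_q$. By avoiding finitely many values of $\sigma_q$ we ensure, for both branches, that

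$$\zeta(s^*)\notin\{p_B,\ v_{Bq'}\}. \tag{4.4}$$

Give $B\to q'$ a small rational multiplier $\kappa_3$. By (F2), this step is admissible on $I_B=R_{Bq'}^{-1}\zeta(J)$.

*The middle.* Choose a rational $o\in\mathrm{Cell}(A)$ on the same side of $p_A$ as $\alpha(J)$, but farther away. Choose a rational $o'\in\mathrm{Cell}(C)$ on the side of $p_C$ that faces $p_B$. By (F1) there are multipliers $\kappa_1,\kappa_2$ with $R_{AC}(o)=o'$ and $R_{CB}(o')=p_B$. These two steps are successively admissible near $o$. By (4.3), their composite $M=R_{CB}R_{AC}$ fixes $p_A$.

The points $s^*$ and $\zeta^{-1}(p_B)$ lie outside $J$, and they are distinct by (4.4). Let $\Theta$ be a Möbius map over $K$ taking them to $p_A$ and $p_B$ respectively. We may compose $\Theta$ with a map that multiplies $(u-p_B)/(u-p_A)$ by any nonzero rational. So we can place $\Theta(J)$ on the same side of $p_B$ as $I_B$, and as close to $p_B$ as we like. Define

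$$S_A=M^{-1}\Theta\alpha^{-1},\qquad S_B=R_{Bq'}^{-1}\,\zeta\,\Theta^{-1}.$$

Then $S_A$ fixes $p_A$ and moves $\alpha(J)$ away from $p_A$, to a small interval near $o$. Likewise $S_B$ fixes $p_B$ and moves $\Theta(J)$ away from $p_B$, to $I_B$. By construction,

$$R_{Bq'}\,S_B\,M\,S_A\,\alpha=\zeta. \tag{4.5}$$

*Bending.* For every branch apply Lemma 4.2 to $A$ and $S_A$, keeping the last vector equal to $g_A$. Apply it also to $B$ and $S_B$, keeping the first vector equal to $g_B$. Then (4.3) still holds exactly.

Keep each $\sigma_q$ fixed. The route now enters the first piece of $A$, and leaves from the last piece of $B$. The maps $\alpha,S_A,S_B,R_{Bq'}$ are replaced by maps $\alpha^\delta,S_A^\delta,S_B^\delta,R^\delta_{Bq'}$ over $K$, which tend to them as $\delta\to0$.

*Exact correction.* We restore (4.5) by changing only $\kappa_1,\kappa_2,\kappa_3$, which belong to this branch alone. Put $s^\delta=(S_A^\delta\alpha^\delta)^{-1}(p_A)$, so that $s^\delta\to s^*$. First require

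$$R^\delta_{Bq'}\big(S_B^\delta(p_A)\big)=\zeta(s^\delta).$$

This equation holds in the limit, and by (4.4) the points involved are not fixed points of $R_{Bq'}$. So (4.2) determines $\kappa_3$ as a cross ratio. The new value lies in $K$ and tends to the old one.

With this value, the map that must occupy the middle position,

$$M^\delta=(R^\delta_{Bq'}S_B^\delta)^{-1}\,\zeta\,(S_A^\delta\alpha^\delta)^{-1},$$

fixes $p_A$ and tends to $M$. It is affine in the coordinate $w=1/(u-p_A)$. In that coordinate,

$$R_{AC}(w)=a-\kappa_1(w-a),\qquad R_{CB}(w)=b-(w-b)/\kappa_2,$$

where $a\ne b$ are the coordinates of $v_{AC}$ and $p_C$. Hence $R_{CB}R_{AC}=M^\delta$ for

$$\kappa_2=\frac{a-b}{b-M^\delta(a)},\qquad \kappa_1=\kappa_2\,(M^\delta)' .$$

These values also lie in $K$ and tend to the old ones.

For small $\delta$, therefore, all multipliers are positive, all steps are admissible, and every route carries $\chi_q(s)$ exactly to $\chi_{q'}(T(s))$. We may also assume that all $\|g_i\|<1.1$ and all $(g_i,g_j)>1/2$. These requirements are finitely many identities and inequalities in $K$. Since they can be met, a search finds suitable data.

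*The run.* Put $\sigma_H=1/2$, and start from the point of slope $\chi_{q_0}(s_0)$ with $y_1=1$. By Lemma 4.1, the algorithm reproduces each move of the automaton in at most eight iterations, with $z>0$.

Suppose $H$ is reached. Every function $(g_j,y)-z$ decreases along $-(g_H,\frac12)$, so the next step ends at $z=-1$. This point is optimal. The set in Step 1 then contains both $(0,0,1)$ and $(0,0,-1)$, so the algorithm stops.

Suppose $H$ is never reached. The run converges by Lemma 2.1. The slopes stay in a fixed compact subset of each cell, and the cell changes at every step. The limit is therefore the origin.

It remains to check the bounds. Since all $\sigma_i\ge1/2$, each step satisfies $\|\Delta y\|\le3|\Delta z|$. Initially $\|y\|<2$ and $z<2$, so $\|y\|<11$ throughout. Thus the bounds on $y$ are never $\mu$-binding, and the bound on $z$ is not $\mu$-binding while $z>0$. ∎

**Remark 4.1** Problem (4.1) has a strictly feasible point and bounded feasible level sets, so it satisfies Assumption 4.1 of [4]. It violates their differentiability assumption only through $h_1$. If the pieces of $h_1$ are listed as separate constraints and $\mu=0$, the run is unchanged. The theorem thus also covers the method with no anti-jamming tolerance on ordinary three-variable linear programs.

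## 5. Steepest Descent in Three Variables

Fix an interval automaton. Form a directed graph whose *nodes* are the states together with three new nodes $1,2,3$ for each branch. A branch from $q$ to $q'$ contributes the arcs $q\to1\to2\to3\to q'$. The *range* of a state is $[-1,1]$. The range of a new node is the interval $J$ of its branch.

Each node $v$ will receive a vector $g_v\in\mathbb R^3$ and an affine function $Y_v:\mathbb R\to\mathbb R^3$. Let $\Pi_v$ be the linear span of the values of $Y_v$, and put $e=(1,1,1)$.

For a branch, write its map as $T=T_1/T_0$, with $T_0,T_1$ affine over $K$ and $T_0>0$ on $J$. Then $Z(s)=T_0(s)\,Y_{q'}(T(s))$ is affine in $s$, and its values span $\Pi_{q'}$. We impose

$$Y_q=t_0g_q+Y_1,\quad Y_1=t_1g_1+Y_2,\quad Y_2=t_2g_2+Y_3,\quad Y_3=t_3g_3+\lambda Z, \tag{5.1}$$

where the $t_k$ are real affine functions of $s$ and $\lambda>0$.

The *free data* are the vectors $g_v$, the functions $Y_q$ of the states, and $t_3,\lambda$ for each branch. When $g_q,g_1,g_2$ are independent, (5.1) determines $t_0,t_1,t_2$ and $Y_1,Y_2,Y_3$ rationally and continuously from the free data.

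**Lemma 5.1** There are real free data, with $g_q,g_1,g_2$ independent and $g_2,g_{q'}$ independent on every branch, such that:

a) $(g_u,g_v)=0$ for every arc $u\to v$;

b) $(g_v,Y_v(s))>\max\{0,(g_u,Y_v(s))\}$ for all $u\ne v$ and all $s$ in the range of $v$;

c) $\Pi_v$ is a plane that contains neither $g_v$ nor any $g_u$ with $u\to v$;

d) $(g_v,e)>0$ and $(g_v,Y_H(s)-g_H)<0$ for all $v$ and all $s\in[-1,1]$.

*Proof:* Give each state an orthonormal frame $(a_q,b_q,g_q)$ close to the standard frame $(e_1,e_2,e_3)$. For small $\rho>0$ put

$$Y_q(s)=g_q+\rho(a_q+\rho sb_q)\quad(q\ne H),\qquad Y_H(s)=g_H+\rho(-e+\rho sb_H).$$

For the branch $(q,\pm)$ put

$$g_1=\frac{a_q\pm2\rho b_q}{\sqrt{1+4\rho^2}},\qquad g_2=\frac45g_q\mp\frac35\cdot\frac{b_q\mp2\rho a_q}{\sqrt{1+4\rho^2}} .$$

Let $g_3$ be the unit vector near $e_1$ that is orthogonal to $g_2$ and $g_{q'}$. This gives a) and the independence statements. Each $g_v$ is close to $e_1$, $e_3$ or $(0,\pm\frac35,\frac45)$, which gives d).

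At $\rho=0$ the two vectors $g_1$ of a state both equal $a_q$. For generic frames there are no other coincidences among the $g_v$. Indeed, each coincidence is an analytic condition on the frames, and none holds identically:

- The vectors $g_q$ can be varied independently.
- Rotating the frame of $q$ about $g_q$ moves $g_1,g_2,g_3$ on the branches leaving $q$, and moves no other $g_v$.
- Among $a_q$ and the two vectors $g_3$ of $q$, a coincidence forces $a_q\perp g_{q'}$ for some $q'\ne q$.

Fix generic frames and then a small $\rho>0$. The $g_v$ are now distinct unit vectors, and b) holds at the states.

First take $t_3=\lambda=0$. Then

$$t_2=\frac{5\rho^2(2\mp s)}{3\sqrt{1+4\rho^2}}>0,\qquad Y_2=t_2g_2,\qquad Y_1=\rho\,(a_q+O(\rho)),\qquad (Y_1,b_q)=\rho^2s .$$

Thus b) holds at node $2$. At node $1$ the only close competitor is the other vector $g_1$ of the same state, and it loses because of the sign of $s$ on $J_\pm$.

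The affine function $\psi=(g_2\times g_3,\,Z)$ is nonzero, because $|(g_2\times g_3,\,g_{q'})|$ is close to $3/5$. Choose $t_3$ small, positive on $J$, and proportional neither to $\psi$ nor to the function $t_2$ displayed above. Then choose $\lambda>0$ much smaller. Now b) holds at node $3$ and persists elsewhere.

For c), we check that $Y_v$ has rank two modulo $g_u$ on each arc $u\to v$.

- On $q\to1$, we have $Y_1\equiv\rho(a_q+\rho sb_q)$ modulo $g_q$.
- On $1\to2$, the vectors $g_1,g_2,g_3$ are independent, and $t_2,t_3$ are not proportional at $\lambda=0$.
- On $2\to3$, the coordinates of $Y_3$ along $g_3$ and $g_2\times g_3$ are $t_3+O(\lambda)$ and $\lambda\psi$.
- On $3\to q'$, the plane $\Pi_{q'}$ is close to $e_1^\perp$, while $g_3$ is close to $e_1$.

By (5.1), $\Pi_u$ and $\Pi_v$ agree modulo $g_u$. Hence $g_u\notin\Pi_u$ for $u\ne H$. Finally, $g_H\notin\Pi_H$ because $g_H,b_H,e$ are independent. ∎

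**Theorem 5.2** From a two-counter machine $\mathcal M$ one can compute a convex piecewise linear $f:\mathbb R^3\to\mathbb R$ and a starting point, with data in $K$, such that $\min f=-1$, $f(0)=0$, and the following holds.

a) If $\mathcal M$ halts, Algorithm SD stops at a minimizer.

b) If $\mathcal M$ does not halt, the iterates converge to the origin.

*Proof:* Apply Lemma 5.1 to the automaton of Theorem 3.2. Put $n_v=\pm Y_v(0)\times Y_v(1)$, with the sign that makes $(n_v,g_v)>0$. Let $g_v'=g_v+\delta n_v$. Choose the rational $\delta>0$ so small that b) of the lemma also holds with $g_u'$ in place of $g_u$, and d) also holds with $g_v'$ in place of $g_v$.

By c), the number $c_{uv}=(g_u,n_v)$ is nonzero on every arc. Holding these numbers fixed, we perturb the vectors so that $(g_u,g_v)=-\theta c_{uv}$ on every arc, for a small $\theta>0$. To do so, keep the $g_q$ fixed and adjust $g_1,g_2,g_3$ in turn on each branch. This imposes one linear equation on $g_1$, one on $g_2$, and two independent ones on $g_3$. Changes of size $O(\theta)$ suffice.

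Recompute $Y_v$, $n_v$ and $g_v'$ from (5.1). As $\theta\to0$ we have $(g_u,g_v')\to\delta c_{uv}$. So for small $\theta$,

$$(g_u,g_v)\,(g_u,g_v')<0\quad\text{on every arc }u\to v. \tag{5.2}$$

From now on we use (5.2) in place of a). All our conditions are then open conditions on the free data, so we may take the free data rational. The remaining data lie in $K$, and a suitable choice can be found by search.

Let $G$ be the set of all $g_v$ and $g_v'$, and define

$$f(x)=\max\Big\{-1,\ \ \beta(e,x),\ \ \max_{g\in G}\,(g,x)\Big\}.$$

Choose the rational $\beta>0$ so small that:

1. $\beta(e,x)<\max_{g\in G}(g,x)$ at every $x=Y_v(s)$ with $s$ in the range of $v$;
2. $\beta(e,x)>\max_{g\in G}(g,x)$ at every $x=Y_H(s)-g_H$ with $s\in[-1,1]$;
3. $\beta\|e\|^2<(g,e)$ for all $g\in G$;
4. $\beta(e,g_H)<(g,g_H)$ for every $g\in G$ with $(g,g_H)>0$.

All the linear pieces decrease along $-e$, so $\min f=-1$.

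At a positive multiple of $Y_u(s)$, with $s$ in range, we have $\partial f=[g_u,g_u']$. Since $(n_u,g_u)>0$, the search direction is $-g_u$.

Suppose $u\ne H$, and let $v$ be the next node on the branch selected by $s$. By (5.1), the search line contains a positive multiple of $Y_v(s)$, or of $Y_v(T(s))$ if $v$ is a state. By (5.2), the one-sided slopes of $f$ along the line have opposite signs at that point. It is therefore the unique minimizer on the line, and hence the next iterate.

Starting from $Y_{q_0}(s_0)$, the algorithm thus reproduces each move of the automaton in four iterations.

If the automaton never halts, the run converges by Lemma 2.1. The iterates lie in finitely many closed cones, one for each node, which meet only at the origin. The cone changes at every step, so the limit is the origin.

Suppose instead that the run reaches $rY_H(s)$ with $r>0$. The search ray passes through $r(Y_H(s)-g_H)$. By condition 2, either $f=-1$ there, or $f$ coincides near that point with $\beta(e,x)$ and is still decreasing. By condition 4, any piece that later overtakes $\beta(e,x)$ is nondecreasing along the ray.

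So at the next iterate either $f=-1$, or $f>-1$ and the piece $\beta(e,x)$ is active. In the second case condition 3 gives $\mathrm{Nr}(\partial f)=\beta e$, and one more step reaches $f=-1$. ∎

## 6. Consequences

**Corollary 6.1** Consider Algorithm FD on problems (4.1), with any fixed $\mu\in[0,1)$, or Algorithm SD on (U) with $n=3$. Let the data and the starting point lie in $\mathbb Q(\sqrt2)$.

a) It is undecidable whether the run jams, even when it is promised either to jam or to stop at an optimum.

b) For runs that stop at an optimum, no computable function of the input length bounds the number of iterations.

c) There are jamming runs in which no two iterates lie on a common ray from the limit.

*Proof:* Part a) follows from Theorems 4.3 and 5.2 and the undecidability of halting. A bound as in b) would decide the problem in a).

For c), take a machine that increments a counter forever. The automaton restarts infinitely often, at the distinct values $r=(\omega^N-1)/2$, so the run visits infinitely many rays from the origin. In both constructions the ray of an iterate determines the ray of the next one. Hence no ray is visited twice. ∎

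By a), no decidable condition on the problem and starting point is both necessary and sufficient for the algorithm of [4] to avoid jamming. By c), the repeating pattern in the example of [4] is not the only way to jam in $\mathbb R^3$. In the plane, by the proof of Theorem 2.2, every infinite run of Algorithm SD does eventually follow such a pattern.

**Remark 6.1** The irrationality $\sqrt2$ enters only through the initial value and the restart map of Section 3. The constructions of Sections 4 and 5 turn an interval automaton with rational data into a problem with rational data. Our results concern a specified starting point; we make no claim about deciding convergence from all starting points.
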